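# Diffusion approximations of stochastic gradient descent beyond all orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard diffusion approximations of stochastic gradient descent (SGD) have weak order at most 2 in the learning rate $h$. Skewness of the gradient noise prevents their construction from going further. We show that this barrier disappears if the coefficients depend on time and are adapted to the initial value. For analytic losses with nondegenerate gradient noise, and any smooth positive learning rate schedule, we construct a diffusion whose weak error is $\mathcal O(h^l)$ for $C^l$ test functions, for all $l$ at once, and $\mathcal O(e^{-c/h})$ for analytic test functions. Away from time zero its coefficients are smooth uniformly in $h$, and its drift is the gradient drift up to $\mathcal O(h)$. It also reproduces exponentially small tail probabilities of SGD. The error rates and the growth of the Lipschitz constant at time zero are optimal. We give versions for degenerate noise, for losses that are only smooth, and for an infinite time horizon.

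**Keywords.** Stochastic gradient descent; stochastic modified equation; weak approximation; order barrier; backward error analysis; saddlepoint approximation.

## Introduction

Let $(f_r)_{r\in\Gamma}$ be loss functions on $\mathbb R^d$ and let $\gamma(0),\gamma(1),\dots$ be i.i.d. samples from $\Gamma$. SGD with maximal learning rate $h$ and schedule $u$ is the recursion
$$\chi^h_{n+1}=\chi^h_n-hu_{nh}\nabla f_{\gamma(n)}(\chi^h_n),\qquad \chi^h_0=x_0. \tag{0.1}$$
A family of diffusions
$$dX^h_t=b^h_t(X^h_t)\,dt+\sqrt h\,\sigma^h_t(X^h_t)\,dW_t,\qquad X^h_0=x_0, \tag{0.2}$$
has weak order $l$ if $\mathbb Eg(\chi^h_{T/h})-\mathbb Eg(X^h_T)=\mathcal O(h^l)$ for smooth $g$. Ankirchner and Perko [1] work with time-dependent coefficients and a fixed initial value. They express the leading errors of two first order approximations as integrals along the gradient flow, and they find an approximation of order 2. We ask how accurate a diffusion with regular coefficients can be in this setting.

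There is a familiar reason to expect the answer to be 2. The third cumulant of an SGD step is of size $h^3$. For a diffusion (0.2) with smooth coefficients, run for time $h$ from a point, it is $\mathcal O(h^4)$. Adding the discrepancies of $T/h$ steps gives $h^2$.

This argument compares transition kernels, whereas the weak error only involves the law of $\chi^h_n$. Once that law has spread out, Brownian noise can skew it at the correct rate. To illustrate this, let $d=1$, $x_0=0$, $u=1$, and let the steps be $h$ times i.i.d. variables with mean 0, variance 1 and third moment $\kappa$. For a diffusion without drift, Itô's formula gives
$$\tfrac{d}{dt}\mathbb E X_t^3=3h\operatorname{Cov}(\sigma_t^2(X_t),X_t).$$
If $\operatorname{Var}X_t=ht$ and $\sigma_t^2(x)\approx1+\kappa x/(3t)$, the right-hand side is about $h^2\kappa$. This is the rate for SGD.

Our first main result shows that all cumulants can be corrected at once, in any dimension and for nonlinear, nonconvex problems. For analytic losses with nondegenerate noise we construct a diffusion such that
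$$\mathbb E e^{\theta\cdot X^h_{nh}/h}=\big(1+\mathcal O(e^{-cn})\big)\,\mathbb E e^{\theta\cdot\chi^h_n/h}$$
for all $\theta$ in a fixed complex ball. In particular it has every weak order. The noise may be discrete and skewed, as it is for a finite data set.

Our further results treat degenerate noise, smooth losses and an infinite horizon. We also show that the factor $1/t$ in the illustration cannot be avoided.

The proof has three parts. We first show that the Laplace transform of $\chi^h_n$ has no zeros in a complex ball of radius $c/h$. A saddlepoint argument then replaces the possibly discrete law of SGD by a curve of smooth log-concave densities. Finally we solve the Fokker–Planck equation of this curve for its coefficients.

Approximations of order 2 go back to Li, Tai and E [15, 16]; see also [11, 14]. Later work covers infinite horizons [5], the dependence on the Hessian [17], Hilbert spaces [7] and general time-dependent schemes [19]. For general noise the order in these works is at most 2. Their coefficients, unlike ours, do not depend on $x_0$.

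For deterministic one-step methods, modified equations with exponentially small error are classical; see Benettin and Giorgilli [3]. Our first theorem is a stochastic counterpart. Shardlow [21] found obstructions to higher order modified SDEs for the Euler scheme. Debussche and Faou [9] reach every order with modified Kolmogorov operators, but these contain higher derivatives and do not generate diffusions.

The idea of absorbing higher jump moments into the diffusion coefficient appears in Hänggi, Grabert, Talkner and Thomas [13], and recently in [22], for jump processes at or near a steady state. The closest work known to us is that of Braverman, Dai and Fang [4], who derive high order approximations of stationary laws of one-dimensional chains in this way.

The mimicking theorems of Gyöngy [12] and of Brunick and Shreve [6] reproduce the marginals of an Itô process exactly, but with coefficients that are only measurable. The content of our theorems is that the coefficients are regular uniformly in $h$.

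## 1 Main results

We write $g\in G^l$ if $g\in C^l(\mathbb R^d)$ and its derivatives of order $0,\dots,l$ grow at most polynomially. The tensor of $i$-th space derivatives is denoted by $\nabla^i$, and tensors carry the operator norm. On $\mathbb C^d$ the product $z\cdot z'$ is bilinear. The constants $c,C>0$ may change from line to line and never depend on $h,n,t$ or $x$.

Fix $T>0$ and $x_0\in\mathbb R^d$. Throughout, $h$ is sufficiently small and $T/h\in\mathbb N$. Let $\Gamma$ be a measurable space, let $H:\Gamma\times\mathbb R^d\to\mathbb R^d$ be measurable, and consider
$$\chi^h_{n+1}=\chi^h_n+hu_{nh}H_{\gamma(n)}(\chi^h_n),\qquad\chi^h_0=x_0. \tag{1.1}$$

**Assumption (A1)** *The schedule $u:[0,T]\to(0,1]$ is smooth.*

**Assumption (A2)** *We have $|H_r(x)|\le L(1+|x|)$ for all $r$ and $x$. Each $H_r$ is smooth, and each of its derivatives is bounded on compact sets uniformly in $r$.*

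**Assumption (A3)** *Every ball in $\mathbb R^d$ has a complex neighborhood to which all $H_r$ extend as uniformly bounded holomorphic functions.*

For a finite data set, (A3) says that the $H_r$ are real-analytic. Put $\bar H=\mathbb EH_{\gamma(0)}$ and $\Sigma=\operatorname{Cov}H_{\gamma(0)}$. The gradient flow $X^0$ and the limiting covariance $\Pi$ of the rescaled fluctuations are given by
$$\dot X^0_t=u_t\bar H(X^0_t),\quad X^0_0=x_0,\qquad \dot\Pi_t=A_t\Pi_t+\Pi_tA_t^T+a_t,\quad \Pi_0=0, \tag{1.2}$$
where $A_t=u_t\nabla\bar H(X^0_t)$ and $a_t=u_t^2\Sigma(X^0_t)$. Our diffusions have the form
$$dX^h_t=\big(u_t\bar H(X^h_t)+\beta^h_t(X^h_t)\big)dt+\sqrt h\,\sigma^h_t(X^h_t)\,dW_t,\qquad X^h_0=x_0. \tag{1.3}$$
We fix an arbitrary $m\in\mathbb N$, the number of time derivatives to be controlled.

### An exponentially accurate SDE approximation

**Theorem 1.1.** *Assume (A1), (A2) and (A3), and let $\Sigma(X^0_t)$ be positive definite for all $t\in[0,T]$. Then there are smooth coefficients $\beta^h$ and $\sigma^h$ with the following properties.*

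*(i) The matrix $\sigma^h$ is symmetric, $\sigma^h\ge cI$, and*
$$|\beta^h_t(x)|\le\frac{Ch}{t+h},\qquad \Big|\sigma^h_t(x)-u_t\sqrt{\Sigma(X^0_t)}\Big|\le C\,\frac{|x-X^0_t|+\sqrt{ht}}{t+h}.$$
*For all $i\ge0$ and $0\le j\le m$,*
$$|\partial_t^j\nabla^i\beta^h_t|\le C_i(t+h)^{-j},\qquad|\partial_t^j\nabla^i\sigma^h_t|\le C_i(t+h)^{-i-2j}.$$

*(ii) For all $n\le T/h$ and $\theta\in\mathbb C^d$ with $|\theta|\le c$,*
$$\left|\frac{\mathbb E\exp(\theta\cdot X^h_{nh}/h)}{\mathbb E\exp(\theta\cdot\chi^h_n/h)}-1\right|\le Ce^{-cn}.$$

*(iii) For all $n\le T/h$, with constants depending on $g$ and $l$,*
$$|\mathbb Eg(\chi^h_n)-\mathbb Eg(X^h_{nh})|\le\begin{cases}C(h^l+e^{-cn}),& g\in G^l,\ l\in\mathbb N,\\ Ce^{-cn},& g\in G^1\text{ real-analytic.}\end{cases}$$

At a fixed time $t=nh>0$ we have $e^{-cn}=e^{-ct/h}$. Since $X^h_t-X^0_t$ is typically of size $\sqrt h$, the diffusion coefficient typically differs from the usual one by only $\mathcal O(\sqrt h)$.

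### Degenerate noise

Suppose that the first moments of training are excluded from the comparison. Then no singularity is needed, and $\Sigma$ may be degenerate. The correction now goes into the drift.

**Theorem 1.2.** *Assume (A1), (A2) and (A3), and let $\Pi_{t_0}$ be positive definite for some $t_0\in(0,T]$. Put $\sigma^h_t=u_t\sqrt{\Sigma(X^0_t)}$. Then there are smooth $\beta^h$ with*
$$|\beta^h_t(x)|\le C(h+|x-X^0_t|^2),\qquad|\partial_t^j\nabla^i\beta^h|\le C_i\quad(i\ge0,\ 0\le j\le m),$$
*such that (ii) and (iii) of Theorem 1.1 hold whenever $t_0\le nh\le T$.*

Here the noise is additive and $\sigma^h$ does not depend on $h$, so the equation has exactly the form considered in [1, (0.3)]. The hypothesis can hold with two samples in any dimension. An example is $f_\pm(x)=\frac12\sum_i ix_i^2\pm\sum_ix_i$, by the Kalman rank condition.

### Smooth losses and long times

**Theorem 1.3.** *Omit (A3) from Theorem 1.1 or Theorem 1.2. For every $l\in\mathbb N$ there are coefficients, with the bounds stated in that theorem, such that*
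$$|\mathbb Eg(\chi^h_n)-\mathbb Eg(X^h_{nh})|\le C(h^l+e^{-cn})$$
*for $g\in G^l$ and the same range of $n$.*

**Theorem 1.4.** *Let $u\equiv1$ and assume (A2) and (A3). Suppose that $z\cdot\nabla H_r(x)z\le-\lambda|z|^2$ for some $\lambda>0$ and all $r\in\Gamma$, $x,z\in\mathbb R^d$. Suppose also that $\Sigma$ is positive definite on the closure of $\{X^0_t:t\ge0\}$.*

*Then there are coefficients on $[0,\infty)$ that satisfy Theorem 1.1 (i), with $t\wedge1$ in place of $t$ in the factors $t+h$ and $\sqrt{ht}$. The estimates in (iii) hold for all $n\in\mathbb N_0$, with $e^{-c(n\wedge h^{-1})}$ in place of $e^{-cn}$.*

**Remark 1.5.** These are existence theorems, in the spirit of backward error analysis. The coefficients depend on $x_0$ and $u$ and are built from the cumulant generating function of SGD. The statements concern the law at each single time, and the constants depend on $d$. ♢

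### Consequences and optimality

In the illustration from the introduction, the usual diffusions are Gaussian. If $\kappa\ne0$, Cramér's theorem [10, XVI.7] shows that they misjudge the probability of a small deviation $s$ by a factor of roughly $\exp(\mathrm{const}\cdot s^3/h)$. Our diffusions do not have this defect.

**Corollary 1.6.** *In the setting of Theorem 1.1 or 1.2, for all unit vectors $e$ and $0\le s\le c$,*
$$\left|\frac{\mathbb P(e\cdot(X^h_T-X^0_T)>s)}{\mathbb P(e\cdot(\chi^h_{T/h}-X^0_T)>s)}-1\right|\le C(s+\sqrt h).$$

**Proposition 1.7.** *Let $X^h$ be any family of the form (0.2).*

*(a) Assume (A1), (A2) and (A3), and let the third central moment tensor of $H_{\gamma(0)}(x_0)$ be nonzero. Let the coefficients be $C^2$ in space, with $|b^h_t(0)|$, $|\nabla b^h|$ and $|\sigma^h|$ uniformly bounded. There are $c,T_0>0$ such that the following holds for every $t\in(0,T_0]$. If the weak error at step $\lfloor t/h\rfloor$ is $o(h^2)$ for all polynomials of degree at most 3, then*
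$$\liminf_{h\to0}\frac1t\int_0^t\big(s\|\nabla\sigma^h_s\|_\infty+s^2\|\nabla^2b^h_s\|_\infty\big)\,ds\ge c.$$

*(b) Let $d=1$, $x_0=0$, $u\equiv1$, and let $H_{\gamma(0)}=\pm1$ with equal probabilities. On $[T/2,T]$ let $b^h,\sigma^h$ be uniformly bounded and uniformly Lipschitz in space, with $|\sigma^h|\ge c$. Then the weak error of $g_h(x)=\cos(2\pi x/h)$ at time $T$ stays bounded away from zero.*

By (a), the bound $|\nabla\sigma^h_t|\le C/t$ in Theorem 1.1 cannot be replaced by $o(1/t)$, and $t_0=0$ is impossible in Theorem 1.2. In (b), $g_h$ has $C^l$-norm $\mathcal O(h^{-l})$ and is $\mathcal O(e^{C/h})$ on a complex strip. So the rates $h^l$ and $e^{-c/h}$ cannot be improved uniformly over bounded sets of test functions, apart from the constants.

## 2 Moment and cumulant estimates

We prove Theorems 1.1 and 1.2 for the slightly more general recursion
$$\chi_{n+1}=\chi_n+hF_{\gamma(n)}(nh,\chi_n).$$
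We assume that $F_r$ is smooth and $|F_r(t,x)|\le L(1+|x|)$. We also assume that every ball has a complex neighborhood on which each $\partial_t^jF_r(t,\cdot)$ is holomorphic and bounded, uniformly in $r$ and $t$.

In (1.2) and (1.3), $u\bar H$ is replaced by $\bar F=\mathbb EF_{\gamma(0)}$. Accordingly $A_t=\nabla\bar F(t,X^0_t)$ and $a_t=\operatorname{Cov}F_{\gamma(0)}(t,X^0_t)$. We often omit the superscript $h$, and we write $y_n=\chi_n-X^0_{nh}$.

Let $\mathbb B_k$ and $\mathbb B$ be the closed balls in $\mathbb R^d$ around 0 with radii $(1+|x_0|)(1+Lh)^k-1$ and $(1+|x_0|)e^{LT}$. The step $\Psi_{k,r}=\mathrm{id}+hF_r(kh,\cdot)$ maps $\mathbb B_k$ into $\mathbb B_{k+1}$. So all iterates lie in $\mathbb B$.

**Lemma 2.1.** *For $p\ge1$ and $\varepsilon>0$ we have $\|y_n\|_p\le C_p\sqrt h$ and $\mathbb P(|y_n|>\varepsilon)\le C_\varepsilon e^{-c_\varepsilon/h}$.*

*Proof.* By Gronwall's lemma, $\max_n|y_n|\le C(h+\max_n|M_n|)$, where $M_n=h\sum_{k<n}(F_{\gamma(k)}-\bar F)(kh,\chi_k)$. This is a martingale with increments bounded by $Ch$. Apply the maximal Azuma inequality. □

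### 2.1 A zero-free region

Let $\Omega(s)=\{z\in\mathbb C^d:\operatorname{dist}(z,\mathbb B)<s\}$. Choose $\rho_0\le1$ such that the holomorphy assumption holds on $\Omega(4\rho_0)$. Let $L_1$ bound $F$, $\nabla F$ and $\nabla^2F$ on $\Omega(3\rho_0)$. Denote by $E$ the Banach space of bounded holomorphic functions on $\Omega(2\rho_0)$.

**Proposition 2.2.** *There is $\varepsilon_0>0$ such that $\mathbb Ee^{g(\chi_n)/h}\ne0$ for all $n\le T/h$ and $\|g\|_E<2\varepsilon_0$. The holomorphic functional*
$$\Lambda_n(g)=h\log\mathbb Ee^{g(\chi_n)/h},\qquad\Lambda_n(0)=0,$$
*is bounded on $\{\|g\|_E\le\varepsilon_0\}$, uniformly in $n$ and $h$.*

*Proof.* We solve a discrete Hamilton–Jacobi equation on shrinking domains, with weights as in the abstract Cauchy–Kovalevskaya theorem [18]. For $0<s\le\rho_0$ put
$$\Omega_k(s)=\{z:\operatorname{dist}(z,\mathbb B_k)<se^{L_1(kh-T)}\},\qquad s_k=\tfrac{\rho_0}2(1+kh/T),$$
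and let $\|\cdot\|_{k,s}$ be the supremum norm on $\Omega_k(s)$. These sets are convex, and $\Psi_{k,r}$ maps $\Omega_k(s)$ into $\Omega_{k+1}(s)$. Let $\Psi^k_j$ be the random composition of the steps $k,\dots,j-1$. Its first two derivatives are bounded by a deterministic constant on $\Omega_k(\rho_0)$.

Set $\varphi_n=g$ and, going backwards,
$$\xi_k=\frac{\varphi_{k+1}\circ\Psi^k_{k+1}-\mathbb E\varphi_{k+1}\circ\Psi^k_{k+1}}h,\qquad e_k=\log\mathbb Ee^{\xi_k},\qquad\varphi_k=\mathbb E\varphi_{k+1}\circ\Psi^k_{k+1}+he_k.$$
As long as these are defined, $e^{\varphi_k/h}=\mathbb Ee^{g\circ\Psi^k_n/h}$ and
$$\varphi_k=\mathbb Eg\circ\Psi^k_n+h\sum_{j=k}^{n-1}\mathbb E\,e_j\circ\Psi^k_j. \tag{2.1}$$
Let $\varepsilon=\|g\|_E$. We claim that, for a suitable $M$ and small $\varepsilon$, the function $\varphi_k$ is holomorphic on $\Omega_k(s_k)$ and
$$\|\nabla\varphi_k\|_{k,s}\le M\varepsilon,\qquad\|\nabla^2\varphi_k\|_{k,s}\le M\varepsilon(s_k-s)^{-1/2}\qquad(s<s_k). \tag{2.2}$$
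For $k=n$ this follows from Cauchy's estimates. In the rest of the proof, $C$ does not depend on $M$.

Suppose that (2.2) holds for all indices larger than $k$, and let $k\le j<n$. Any two points $\Psi_{j,r}(z)$ and $\Psi_{j,r'}(z)$ are at distance at most $2L_1h$. By convexity, for $s<s_{j+1}$,
$$\|\xi_j\|_{j,s}\le CM\varepsilon,\qquad\|\nabla\xi_j\|_{j,s}\le CM\varepsilon(s_{j+1}-s)^{-1/2}.$$
If $M\varepsilon$ is small, then $|\mathbb Ee^{\xi_j}-1|\le1/2$, so $e_j$ is holomorphic on $\Omega_j(s_{j+1})$. Since $\mathbb E\nabla\xi_j=0$,
$$\nabla e_j=\mathbb E[(e^{\xi_j}-1)\nabla\xi_j]\,/\,\mathbb Ee^{\xi_j}.$$
Together with Cauchy's estimate between the radii $s$ and $(s+s_{j+1})/2$, this gives
$$\|\nabla e_j\|_{j,s}\le C(M\varepsilon)^2(s_{j+1}-s)^{-1/2},\qquad\|\nabla^2e_j\|_{j,s}\le C(M\varepsilon)^2(s_{j+1}-s)^{-3/2}. \tag{2.3}$$
Comparison with integrals shows that, for $s<s_k$,
$$h\sum_{j=k}^{n-1}(s_{j+1}-s)^{-1/2}\le C,\qquad h\sum_{j=k}^{n-1}(s_{j+1}-s)^{-3/2}\le C(s_k-s)^{-1/2}. \tag{2.4}$$
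Differentiating (2.1), we obtain (2.2) with $C\varepsilon+C(M\varepsilon)^2$ in place of $M\varepsilon$. The induction closes if $M\ge2C$ and $\varepsilon\le M^{-2}$.

Hence $\mathbb Ee^{g(\chi_n)/h}=e^{\varphi_0(x_0)/h}\ne0$ on a ball of some radius $2\varepsilon_0$. On this ball $\operatorname{Re}\Lambda_n\le2\varepsilon_0$. The Borel–Carathéodory inequality on complex lines through 0 bounds $|\Lambda_n|$ on the ball of half the radius. □

### 2.2 Regularity in time

For $\theta$ in a small complex ball $\{|\theta|<\rho_1\}$ define
$$K_n(\theta)=h\log\mathbb Ee^{\theta\cdot\chi_n/h}.$$
By Proposition 2.2 these functions are holomorphic and uniformly bounded. In particular the $i$-th cumulant $h^{i-1}\nabla^iK_n(0)$ of $\chi_n$ is $\mathcal O(h^{i-1})$. Let $\Delta$ be the forward difference in $n$.

**Lemma 2.3.** *For each $l\in\mathbb N$ we have $|\Delta^lK_n(\theta)|\le C_lh^l$ whenever $n+l\le T/h$.*

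*Proof.* Define $g_{t,0}(x)=\theta\cdot x$ and $g_{t,j+1}=g_{t+h,j}+h\Phi(t,h,g_{t+h,j})$ for $j<l$, where
$$\Phi(t,h,g)(x)=\log\mathbb E\exp\int_0^1\nabla g\big(x+shF_{\gamma(0)}(t,x)\big)\cdot F_{\gamma(0)}(t,x)\,ds.$$
We start on $\Omega(3\rho_0)$ and reduce the radius by $\rho_0/l$ in each step. The gradients are $\theta+\mathcal O(h)$, so the logarithms are defined if $\rho_1$ and $h$ are small. The functions $g_{t,j}\in E$ depend smoothly on $(t,h)$, up to $h=0$. The Markov property and continuity in $\theta$ give $K_{n+j}(\theta)=\Lambda_n(g_{nh,j})$.

Expand $g_{t,j}=\sum_{i<l}h^iP_i(t,j)+\mathcal O(h^l)$ at fixed $t$, with $P_0=\theta\cdot x$. Compare coefficients in the recursion. The difference $P_i(t,j+1)-P_i(t,j)$ is a sum of products of time and space derivatives of the $P_{i'}(t,j)$, with coefficients independent of $j$. In each product the indices $i'$ add up to at most $i-1$. By induction, $P_i$ is a polynomial in $j$ of degree at most $i$.

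By Cauchy's estimates, the Fréchet derivatives of $\Lambda_n$ at $P_0$ are bounded uniformly in $n$ and $h$. Taylor's formula for $\Lambda_n$ now shows that $K_{n+j}(\theta)$, $0\le j\le l$, equals a polynomial in $j$ of degree less than $l$, up to $\mathcal O(h^l)$. The $l$-th difference annihilates this polynomial. □

By Lemma 6.1 there is a smooth interpolation $K(t,\theta)$ with $K(nh,\cdot)=K_n$ and with bounded time derivatives up to order $m+2$. It is holomorphic in $\theta$, real for real $\theta$, and zero at $\theta=0$. Put
$$\tilde K_t(\theta)=K(t,\theta)-\theta\cdot X^0_t.$$
Since $\tilde K_0=0$, we have $|\tilde K_t(\theta)|\le Ct|\theta|$.

**Lemma 2.4.** *The functions $\nabla\tilde K_t(0)$ and $\nabla^2\tilde K_t(0)-\Pi_t$ vanish at $t=0$, and their time derivatives are $\mathcal O(h)$.*

*Proof.* Their second time derivatives are bounded. So it suffices to show that their increments between consecutive grid points are $\mathcal O(h^2)$.

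Taylor's formula and Lemma 2.1 give $\mathbb Ey_{n+1}=(I+hA_{nh})\mathbb Ey_n+\mathcal O(h^2)$. Hence $\mathbb Ey_n=\mathcal O(h)$ and $\Delta\mathbb Ey_n=\mathcal O(h^2)$.

Let $C_n=\operatorname{Cov}(\chi_n)/h$. The third cumulant of $y_n$ is $\mathcal O(h^2)$, so $\operatorname{Cov}(y_n\otimes y_n,y_n)=\mathcal O(h^2)$. Also $\mathbb E|y_n|^4=\mathcal O(h^2)$. Therefore
$$\operatorname{Cov}(\bar F(nh,\chi_n),\chi_n)=hA_{nh}C_n+\mathcal O(h^2),\qquad\operatorname{Cov}F_{\gamma(n)}(nh,\chi_n)=a_{nh}+\mathcal O(h).$$
It follows that $\Delta C_n=h(A_{nh}C_n+C_nA_{nh}^T+a_{nh})+\mathcal O(h^2)$. The sequence $\Pi_{nh}$ satisfies the same relation. So $C_n-\Pi_{nh}$ is $\mathcal O(h)$ and has increments $\mathcal O(h^2)$. □

## 3 A curve of log-concave densities

In the setting of Theorem 1.1 we consider $t\in(0,T]$. In the setting of Theorem 1.2 we consider $t\in[t_1,T]$, where $t_1<t_0$ is fixed so that $\Pi_{t_1}$ is positive definite. By (1.2), $\Pi_t$ then stays positive definite. Put
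$$\ell_t=\frac t{1+t},\qquad\mu=\frac h{\ell_t},\qquad Q_t=(\Pi_t/\ell_t)^{1/2},\qquad D=\ell_t\partial_t.$$
In both settings $Q$ and $Q^{-1}$ are bounded together with all their derivatives. We use the coordinate $v$ defined by
$$x=X^0_t+\ell_tQ_tv.$$
In this coordinate the law $\mathcal N(X^0_t,h\Pi_t)$ becomes $\mathcal N(0,\mu I)$.

Let $k_t(\theta)=\tilde K_t(Q_t^{-1}\theta)/\ell_t$. If $t=nh$ and $v_n$ is the coordinate of $\chi_n$, then
$$\mathbb Ee^{\theta\cdot v_n/\mu}=e^{k_t(\theta)/\mu}. \tag{3.1}$$
We have $D(\tilde K/\ell)=\partial_t\tilde K-\dot\ell\tilde K/\ell$. So the functions $D^jk_t$, $j\le m+1$, are bounded on a fixed complex ball. By Lemma 2.4 we can write
$$k_t=k^0_t+k^1_t,\qquad k^0_t(\theta)=\tfrac12\theta\cdot\theta+\mathcal O(|\theta|^3), \tag{3.2}$$
where $k^1_t$ is a polynomial of degree at most 2, and the coefficients of $k^1_t$ and $Dk^1_t$ are $\mathcal O(h)$.

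Let $\varepsilon\le1/4$ be small, depending only on $d$. Choose $\rho$ such that the ball above has radius at least $4\rho$ and $|\nabla^2k_t-I|\le\varepsilon/2$ on $\{|\theta|<2\rho\}$. Let $\omega:\mathbb R^d\to[0,1]$ be smooth, even, supported in $\{|\eta|<\rho\}$, and equal to 1 for $|\eta|\le\rho/2$. Define the real function
$$p_t(v)=(2\pi\mu)^{-d}\int\omega(\eta)\,e^{(k_t(i\eta)-i\eta\cdot v)/\mu}\,d\eta.$$
By Fourier inversion,
$$\int e^{i\eta\cdot v/\mu}p_t(v)\,dv=e^{k_t(i\eta)/\mu}\qquad(|\eta|\le\rho/2). \tag{3.3}$$
The function $p_t$ may change sign. The saddlepoint method [8] shows that it is positive on a fixed ball and negligible elsewhere.

**Lemma 3.1.** *There are $\delta_0,\mu_0\in(0,1)$ such that the following holds for $\mu\le\mu_0$.*

*(a) For $|v|\le\delta_0/2$ we have*
$$p_t(v)=(2\pi\mu)^{-d/2}\exp\big(-(\tfrac12|v|^2+U_t(v))/\mu\big)$$
*with a smooth real function $U$. All $\nabla^iD^jU$ with $j\le m+1$ are bounded. For $i\le3$ and $j\le1$ we have $|\nabla^iD^jU_t(v)|\le C(|v|^{3-i}+\mu)$.*

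*(b) For each $\delta\le\delta_0$ and small $h$, $\int_{|v|\ge\delta}|p_t|\le C_\delta e^{-c_\delta/\mu}$.*

*Proof.* (a) Let $\delta_0/\rho$ be small. Let $\mathcal K$ be the set of holomorphic $k$ on $\{|\theta|<2\rho\}$ with
$$k(0)=0,\qquad|\nabla k(0)|<\delta_0,\qquad\sup|\nabla^2k-I|<\varepsilon.$$
It is open for the norm $|\nabla k(0)|+\sup|\nabla^2k|$, and it contains a ball of fixed radius around each $k_t$. We allow any $k\in\mathcal K$, complex $v$ with $|v|<\delta_0$, and complex $\mu$ with $|\arg\mu|<\pi/3$ and $|\mu|<2\mu_0$. For $|\theta|<\rho$ put
$$J(\theta,v)=\int\omega(\eta)e^{\phi/\mu}\,d\eta,\qquad\phi=k(\theta+i\eta)-(\theta+i\eta)\cdot v.$$
Integration by parts gives
$$\nabla_\theta J=i\int\nabla\omega(\eta)\,e^{\phi/\mu}\,d\eta. \tag{3.4}$$

By the contraction principle, $\nabla k(\theta)=v$ has a unique solution $\theta_v$ with $|\theta_v|\le4\delta_0$. It is holomorphic in $(k,v)$. Put $k^*(v)=\theta_v\cdot v-k(\theta_v)$. Then $|k^*|\le\rho^2/40$ if $\delta_0/\rho$ is small.

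For $|\theta|\le4\delta_0$ and $\eta\in\operatorname{supp}\nabla\omega$ we have $\phi=-|\eta|^2/2+\mathcal O(\varepsilon\rho^2+\delta_0\rho)$, with an absolute constant. Hence $\operatorname{Re}(\phi/\mu)\le-\rho^2/(20|\mu|)$, and (3.4) yields
$$|J(0,v)-J(\theta_v,v)|\le Ce^{-\rho^2/(20|\mu|)}.$$

At $\theta=\theta_v$ we have $\big|\phi+k^*(v)+|\eta|^2/2\big|\le\varepsilon|\eta|^2/2$. So $(2\pi\mu)^{-d/2}e^{k^*/\mu}J(\theta_v,v)$ differs from 1 by at most
$$(2\pi|\mu|)^{-d/2}\int e^{-|\eta|^2/(4|\mu|)}\Big(e^{\varepsilon|\eta|^2/(2|\mu|)}-1+\mathbf 1_{\{|\eta|>\rho/2\}}\Big)d\eta.$$
This is at most $1/4$ if $\varepsilon$ and $\mu_0$ are small. Altogether,
$$(2\pi\mu)^{-d}J(0,v)=(2\pi\mu)^{-d/2}e^{-k^*(v)/\mu}\,\Theta,\qquad|\Theta-1|\le\tfrac12,$$
with $\Theta$ holomorphic in $(k,\mu,v)$.

Set $U=k^*-\frac12v\cdot v-\mu\log\Theta$. Cauchy's estimates bound all derivatives of $k^*$ and $\log\Theta$ with respect to $k$, $v$ and $\log\mu$. The chain rule then bounds $\nabla^iD^jU$.

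For $k=k^0_t$, the function $k^*-\frac12v\cdot v$ vanishes to third order at $v=0$. By (3.2), passing from $k^0_t$ to $k_t$ changes $k^*$ and $Dk^*$ by $\mathcal O(h)$ on the complex ball $\{|v|<\delta_0\}$. Since $h\le\mu$, the last claim in (a) follows.

(b) Now let $k=k_t$, and let $\mu$ and $v$ be real with $|v|\ge\delta$. Take $\theta=sv/|v|$ with $0\le s\le\delta$. For small $h$ we have $|\nabla k_t(0)|\le\delta/8$, so
$$\operatorname{Re}\phi\le\tfrac18s\delta+\tfrac58s^2-\tfrac38|\eta|^2-s|v|\le-\tfrac14s\delta-\tfrac38|\eta|^2.$$
Integrating (3.4) from $s=0$ to $s=\delta$ gives $|J(0,v)|\le Ce^{-c/\mu}$. Repeated integration by parts in $\eta$ gives $|J(0,v)|\le C|v|^{-2d-2}$. Integrate the geometric mean of these two bounds. □

We now turn $p_t$ into a probability density. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on the unit ball and 0 outside the ball of radius 2. Let $\delta\le\delta_0/4$ with $\delta^3\le\mu_0$. We fix $\delta$ in Section 4, and $h$ is then taken small depending on $\delta$. Constants denoted by $C_*$ are independent of $\delta$.

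Choose a smooth switch $\vartheta:[0,T]\to[0,1]$ that vanishes near $[0,t_1]$ and equals 1 on $[t_2,T]$, as follows.

- For Theorem 1.1, take $t_1=2h/\delta^3$ and $t_2=3t_1$, and let $\vartheta$ be a fixed function of $t/t_1$.
- For Theorem 1.2, keep the $t_1$ above, take $t_2=t_0$, and let $\vartheta$ be fixed.

In both cases $|D^j\vartheta|\le C_*$ for each $j$, and $\mu\le\delta^3$ for $t\ge t_1$. For $t\ge t_1$ define
$$w_t(v)=\vartheta(t)\psi(v/\delta)U_t(v),\qquad S_t=\tfrac12|v|^2+w_t,\qquad q_t=\frac{e^{-S_t/\mu}}{\int e^{-S_t/\mu}}.$$
Lemma 3.1 (a) gives
$$|\nabla^iD^jw|\le C_*\delta^{3-i}\qquad(i\le4,\ j\le1). \tag{3.5}$$
For small $\delta$ it also gives
$$|\nabla^2w|\le\tfrac12,\qquad|w_t(v)|\le\tfrac14|v|^2+C_*\mu. \tag{3.6}$$

**Lemma 3.2.** *For $t\ge t_2$ we have $\|q_t-p_t\|_{L^1}\le Ce^{-c/\mu}$.*

*Proof.* The functions $(2\pi\mu)^{-d/2}e^{-S_t/\mu}$ and $p_t$ agree on $\{|v|\le\delta\}$. Outside this ball both have $L^1$-norm $\mathcal O(e^{-c/\mu})$, by (3.6) and Lemma 3.1 (b). Finally, $\int p_t=1$ by (3.3). □

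## 4 Proof of the exponentially accurate approximations

### 4.1 Solving for the coefficients

Write $y=x-X^0_t$. The nonlinear part of the drift, cut off away from the gradient flow, is
$$N_t(y)=\psi(y/\delta)\big(\bar F(t,X^0_t+y)-\dot X^0_t-A_ty\big).$$
Consider the reference diffusion with drift $\dot X^0_t+A_ty+\vartheta N_t(y)$ and diffusion matrix $ha_t$. In the coordinate $v$ its Fokker–Planck equation reads $Dq=\mathcal Lq$, where
$$\mathcal Lq=-\operatorname{div}\big((Bv+R)q\big)+\tfrac\mu2\operatorname{tr}(\alpha\nabla^2q),$$
$$B=\ell Q^{-1}AQ-\dot\ell I-\ell Q^{-1}\dot Q,\qquad R(v)=\vartheta Q^{-1}N(\ell Qv),\qquad\alpha=Q^{-1}aQ^{-1}.$$
Inserting $\Pi=\ell Q^2$ into (1.2) gives
$$B+B^T+\alpha=-\dot\ell I. \tag{4.1}$$
The field $R$ is supported in $\{\ell|v|\le C_*\delta\}$ and vanishes to second order at 0. It satisfies $|\nabla^iR|\le C_*\delta^{2-i}\ell^i$ for $i\le3$.

Define the residual $f=\mu(Dq-\mathcal Lq)/q$. Since each $q_t$ has mass 1, we have $\int fq=0$. Using $D(1/\mu)=\dot\ell/\mu$ we find, up to a term that does not depend on $v$,
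$$f=-\dot\ell S-Dw-(Bv+R)\cdot\nabla S+\mu\operatorname{div}R-\tfrac12\nabla S\cdot\alpha\nabla S+\tfrac\mu2\operatorname{tr}(\alpha\nabla^2S).$$
The quadratic terms cancel by (4.1). Again up to a constant in $v$, what remains is
$$\begin{aligned}f={}&-\dot\ell w-Dw-(Bv+\alpha v)\cdot\nabla w-\tfrac12\nabla w\cdot\alpha\nabla w+\tfrac\mu2\operatorname{tr}(\alpha\nabla^2w)\\&-R\cdot(v+\nabla w)+\mu\operatorname{div}R.\end{aligned}$$
We estimate this term by term, using (3.5), $\mu\le\delta^3$ and the supports of $w$ and $R$. For example, $|\nabla^i(R\cdot v)|\le C_*\delta^{3-i}\ell^{i-1}$ for $i=1,2$. The result is
$$|\nabla f|\le C_*\delta^2,\qquad|\nabla^2f|\le C_*\delta. \tag{4.2}$$

With constants that may depend on $\delta$, all $\nabla^iD^jf$ with $i\ge1$ and $j\le m$ are bounded. Here we use that $D^jR$, like $R$, is a smooth compactly supported function of $\ell v$ with uniform bounds. Lemma 3.1 (a) also gives
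$$|\nabla f|\le C(|v|^2+\mu),\qquad|\nabla^2f|\le C(|v|+\mu). \tag{4.3}$$

Let $\mathcal S$ be the operator of Lemma 6.2, which inverts the weighted divergence. We apply it twice. Put
$$V=\mathcal Sf,\qquad\bar V=\int Vq,\qquad\Xi_{ij}=(\mathcal SV_i)_j+(\mathcal SV_j)_i.$$
Then $\mu\operatorname{div}(Vq)=fq$ and $\mu\operatorname{div}(q\,\mathcal SV_i)=(V_i-\bar V_i)q$. This yields the exact identities
$$Dq=\mathcal Lq+\operatorname{div}(Vq)=\mathcal Lq+\operatorname{div}(\bar Vq)+\frac\mu2\sum_{i,j}\partial_i\partial_j(\Xi_{ij}q). \tag{4.4}$$

By Lemma 6.2, (3.5) and (4.2) we have $|\nabla V|\le C_*\delta$, and hence $|\Xi|\le C_*\delta$. We now fix $\delta$ so that (3.6) holds and, in the setting of Theorem 1.1,
$$a_t+Q_t\Xi_tQ_t\ge\tfrac12a_t.$$

By Lemma 6.2, all $\nabla^iD^jV$ and $\nabla^iD^j\Xi$ with $j\le m$ are bounded. So is $D^j\bar V$, as one sees by evaluating $\bar V_i=V_i-\mu\operatorname{div}\mathcal SV_i+\nabla S\cdot\mathcal SV_i$ at $v=0$. The same lemma, with (4.2) and (4.3), gives
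$$|V|\le C(|v|^2+\mu),\qquad|\nabla V|+|\Xi|\le C(|v|+\sqrt\mu),\qquad|\bar V|\le C\mu. \tag{4.5}$$
The last bound uses $\int|v|^2q\le C\mu$, which follows from (3.6).

Where $\vartheta$ vanishes identically, so do $V$ and $\Xi$. We extend them by zero to $t<t_1$. For Theorem 1.1 define
$$\beta^h_t(x)=(\vartheta-1)N_t(y)-Q_t\bar V_t,\qquad\sigma^h_t(x)=\big(a_t+\psi(y/\delta)Q_t\Xi_t(v)Q_t\big)^{1/2}. \tag{4.6}$$
For Theorem 1.2 define
$$\beta^h_t(x)=(\vartheta-1)N_t(y)-\psi(y/\delta)Q_tV_t(v),\qquad\sigma^h_t=\sqrt{a_t}. \tag{4.7}$$

We check the asserted bounds. The size estimates follow from (4.5) and $|N_t(y)|\le C(1\wedge|y|^2)$. In (4.6) the term with $N_t$ is present only for $t\le t_2=\mathcal O(h)$, and $\ell_t$ is comparable to $t+h$ for $t\ge t_1$. A derivative in $x$ costs a factor $C/\ell$. A derivative in $t$ at fixed $x$ costs $C(1+|v|)/\ell$ for a function of $(t,v)$, which is at most $C/\ell^2$ on the support of $\psi(y/\delta)$. For $\vartheta$ and $\bar V$ it costs only $C/\ell$. In (4.7), $\ell$ is bounded below wherever $V\ne0$. This proves the bounds on the coefficients in both theorems.

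### 4.2 Comparing the laws

The coefficients of (1.3) are locally Lipschitz with linear growth, so there is a unique strong solution $X$. In both settings the drift differs from $\dot X^0_t$ by at most $C|y|+Ch/(t+h)$. Gronwall's lemma gives
$$\sup_{s\le t}|X_s-X^0_s|\le Ch\log(1+t/h)+C\sqrt h\,\sup_{s\le t}\Big|\int_0^s\sigma^h\,dW\Big|.$$
Since $\sigma^h$ is bounded, the exponential martingale inequality implies that, for $p\ge1$ and fixed $\varepsilon>0$,
$$\|X_t-X^0_t\|_p\le C\sqrt h,\quad\mathbb P\Big(\sup_{t\le T}|X_t-X^0_t|\ge\varepsilon\Big)\le Ce^{-c/h},\quad\mathbb Ee^{|X_t-X^0_t|/h}\le Ce^{Ct/h}. \tag{4.8}$$

Let $\tilde X$ start at $x_0$ and be driven by the same Brownian motion, with the following coefficients.

- For Theorem 1.1, the drift is $\dot X^0+Ay+\vartheta N-Q\bar V$ and the diffusion coefficient is $\sqrt h\,(a+Q\Xi Q)^{1/2}$.
- For Theorem 1.2, the drift is $\dot X^0+Ay+\vartheta N-QV$ and the diffusion coefficient is $\sqrt{ha}$.

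These agree with the coefficients of $X$ for $|y|\le\delta$. By (4.8), $X=\tilde X$ on $[0,T]$ outside an event of probability $Ce^{-c/h}$.

Up to time $t_1$ the equation for $\tilde X$ is linear. So $\tilde X_{t_1}\sim\mathcal N(X^0_{t_1},h\Pi_{t_1})$, which is $q_{t_1}$ in the coordinate $v$. For $t\ge t_1$, (4.4) is the Fokker–Planck equation of $\tilde X$ in this coordinate.

It follows that $q_t$ is the density of the coordinate of $\tilde X_t$. Indeed, for fixed $h$ the coefficients have bounded space derivatives of all orders. So the backward Kolmogorov equation with terminal value in $C_c^\infty$ has a classical solution with bounded space derivatives. By (4.4) and the Gaussian tails of $q$, its integral against $q_s$ is constant in $s$.

Put
$$\mathcal E_n(\theta)=\mathbb Ee^{\theta\cdot(X_{nh}-X^0_{nh})/h}-\mathbb Ee^{\theta\cdot y_n/h}.$$
At $t=nh$ we have $1/\mu\ge n/(1+T)$. Combining (3.1), (3.3) and Lemma 3.2, we find $c_1\in(0,1)$ such that
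$$|\mathcal E_n(i\eta)|\le Ce^{-cn}\qquad(\eta\in\mathbb R^d,\ |\eta|\le c_1) \tag{4.9}$$
whenever $nh\ge t_2$. In the setting of Theorem 1.1 the remaining $n$ are bounded, so (4.9) holds for all $n$.

*Proof of Theorems 1.1 and 1.2.* It remains to prove (ii) and (iii).

(ii) By (4.8) and $|y_n|\le Cnh$, we have $|\mathcal E_n(\theta)|\le Ce^{Cn}$ for $|\theta|\le1$. Fix a real unit vector $e$ and a real $\eta$ with $|\eta|\le c_1/2$. Consider $z\mapsto\mathcal E_n(i\eta+ze)$ on the half disc $\{|z|<c_1/2,\ \operatorname{Re}z>0\}$. On the diameter it obeys (4.9).

Let $\varpi(z)$ be the harmonic measure of the diameter. The logarithm of the modulus is subharmonic, so the two-constants theorem [20] bounds the function by
$$C\exp\big(-cn\,\varpi(z)+Cn(1-\varpi(z))\big).$$
As $z\to0$ we have $\varpi(z)\to1$. Hence $|\mathcal E_n(\theta)|\le Ce^{-cn/2}$ on a fixed complex ball. Moreover,
$$|\mathbb Ee^{\theta\cdot y_n/h}|=e^{\operatorname{Re}\tilde K_{nh}(\theta)/h}\ge e^{-Cn|\theta|}.$$
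Dividing, and shrinking the ball, proves (ii).

(iii) By Lemma 2.1 and (4.8) we may multiply $g$ by a smooth cutoff that equals 1 near the gradient flow. This costs $Ce^{-c/h}$.

Let $g\in G^l$. Take an even Schwartz function $\phi$ whose Fourier transform equals 1 near 0 and is supported in $\{|\eta|\le c_1\}$. Put $\phi_h=h^{-d}\phi(\cdot/h)$. All moments of $\phi$ of positive order vanish, so $\|g-g*\phi_h\|_\infty\le Ch^l$.

Let $\nu$ be the difference of the laws of $X_{nh}-X^0_{nh}$ and $y_n$. By (4.9), $\|\nu*\phi_h\|_\infty\le Ch^{-d}e^{-cn}$. By (4.8), $\int|y|\,|\nu*\phi_h|\,dy\le C(n+1)h$. Splitting at $|y|=Mh$ gives
$$\|\nu*\phi_h\|_{L^1}\le CM^de^{-cn}+C(n+1)/M.$$
The choice $M=e^{cn/(d+1)}$ proves the first estimate.

Now let $g$ be real-analytic. Near $y=0$ we can write $g(X^0_t+y)=\hat g_t(\sin y_1,\dots,\sin y_d)$, with $\hat g_t$ holomorphic and bounded on a polydisc, uniformly in $t$. Truncate the Taylor series of $\hat g_{nh}$ at degree $M=\lfloor\varepsilon n\rfloor$. This gives a trigonometric polynomial in $y$ with three properties:

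- its frequencies have norm at most $M$;
- the absolute values of its coefficients sum to at most $C^{M+1}$;
- it is within $C2^{-M}$ of $g(X^0_{nh}+y)$ on a fixed ball around 0.

If $\varepsilon T\le c_1$, then (4.9) applies to each frequency. Using Lemma 2.1 and (4.8) outside the ball, we bound the weak error by
$$C2^{-M}+C^{M+1}(e^{-cn}+e^{-c/h}).$$
For small $\varepsilon$ this is exponentially small in $n$. □

## 5 Proofs of the remaining results

*Proof of Theorem 1.3.* Let $F_r=uH_r$. Take the Taylor polynomial of degree $2l-1$ of $z\mapsto F_r(t,X^0_t+\arcsin z)$ at 0, and evaluate it at $z=\sin(x-X^0_t)$. Here $\sin$ and $\arcsin$ act componentwise. Call the result $\hat F_r(t,x)$.

The field $\hat F$ satisfies the assumptions of Section 2 and is globally Lipschitz. It has the same $X^0$, $A$, $a$ and $\Pi$ as $F$, and
$$|F_r(t,x)-\hat F_r(t,x)|\le C|x-X^0_t|^{2l}\qquad(x\in\mathbb R^d).$$
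Let $\hat\chi$ be the recursion for $\hat F$ with the same samples. Gronwall's lemma and Lemma 2.1, which does not use analyticity, give $\|\chi_n-\hat\chi_n\|_2\le Ch^l$.

Let $\beta^h,\sigma^h$ be the coefficients constructed for $\hat F$, and $\hat X$ the corresponding diffusion. Let $X$ solve (1.3) with the same $\beta^h$, $\sigma^h$ and $W$. Then $X$ satisfies (4.8), and Itô's formula gives
$$\frac d{dt}\mathbb E|X_t-\hat X_t|^2\le C\Big(1+\frac h{(t+h)^2}\Big)\mathbb E|X_t-\hat X_t|^2+Ch^{2l}.$$
Since $\int_0^\infty h(t+h)^{-2}dt=1$, we get $\|X_t-\hat X_t\|_2\le Ch^l$. Now apply (iii) to $\hat\chi$ and $\hat X$, and use the polynomial growth of $\nabla g$. □

*Proof of Theorem 1.4.* We replace each estimate in which the horizon entered.

*Moments.* For small $\rho_0$ and $h$ there is $\lambda'>0$ such that every step is $e^{-\lambda'h}$-Lipschitz on $\Omega(3\rho_0)$. Here $\mathbb B$ is a large ball, which contains $x_0$ and is mapped into itself by every step. We have
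$$|y_{n+1}|^2\le(1-2\lambda h)|y_n|^2+2hy_n\cdot\zeta_n+Ch^2$$
with bounded martingale differences $\zeta_n$. Put $m_n=\mathbb Ee^{c|y_n|^2/h}$. For small $c$, Hoeffding's lemma and Jensen's inequality give $m_{n+1}\le e^{Ch}m_n^{1-\lambda h}$. So $m_n$ is bounded, and Lemma 2.1 holds for all $n$.

*Zeros.* In Proposition 2.2 use the domains $\Omega(s)$ for all $k$, and put $s_k=\rho_0$ in (2.2). A composition of $i$ steps maps $\Omega(s)$ into $\Omega(e^{-\lambda'ih}s)$, and its first two derivatives are bounded by $Ce^{-\lambda'ih}$. Estimate (2.3) holds with $e^{\lambda'h}\rho_0$ in place of $s_{j+1}$. The sums in (2.4) become
$$h\sum_{i\ge0}e^{-\lambda'ih}\big(e^{\lambda'h}\rho_0-e^{-\lambda'ih}s\big)^{-b},\qquad b\in\{\tfrac12,\tfrac32\}.$$
The bracket is at least $c\big(\rho_0-s+\min\{1,(i+1)h\}\big)$. So the bounds in (2.4) persist, and Proposition 2.2 holds for all $n$.

*Coefficients.* Lemma 2.3 and the interpolation are local in time. The linear recursions in Lemma 2.4 are now contracting. Hence $\tilde K_t=\mathcal O(\ell_t)$, and the two functions in Lemma 2.4 are $\mathcal O(h\ell_t)$ with derivatives $\mathcal O(h)$. By (1.2), $c\ell_tI\le\Pi_t\le C\ell_tI$, and $Q$ has bounded derivatives on $[0,\infty)$. Sections 3 and 4.1 therefore apply for all $t$, with uniform constants.

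*Laws.* The process $\tilde X$ has the densities $q_t$. By (3.6), $\tilde X_t-X^0_t$ is sub-Gaussian with variance parameter $Ch\ell_t$. At $t=nh$ we have $1/\mu\ge\frac12(n\wedge h^{-1})$. The proof of (iii) thus applies to $\tilde X$, with $n\wedge h^{-1}$ in place of $n$.

Finally we compare $X$ with $\tilde X$. Their coefficients differ only for $|y|>\delta$, and there by at most $C(1+|y|)$. For $t\ge t_2$, $\beta^h_t$ is constant in space. Itô's formula gives
$$\frac d{dt}\mathbb E|X_t-\tilde X_t|^2\le\Big(-\lambda+C\mathbf 1_{\{t\le t_2\}}+\frac{Ch}{(\ell_t+h)^2}\Big)\mathbb E|X_t-\tilde X_t|^2+Ce^{-c/h}.$$
The integral of the bracket over $[s,t]$ is at most $C-\lambda(t-s)/2$. Hence $\sup_t\|X_t-\tilde X_t\|_2\le Ce^{-c/h}$. All moments of $X_t$ are bounded uniformly in $t$, because $\bar H$ is dissipative and $\beta^h,\sigma^h$ are bounded. So the estimates pass from $\tilde X$ to $X$. □

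*Proof of Corollary 1.6.* We use Cramér's tilting argument [10, XVI.7]. Let $\xi$ be either $e\cdot y_{T/h}$ or $e\cdot(X_T-X^0_T)$, and put $\lambda(z)=\tilde K_T(ze)$. By (ii), $h\log\mathbb Ee^{z\xi/h}=\lambda(z)+\mathcal O(e^{-c/h})$ on a fixed disc. By Lemma 2.4, $\lambda'(0)=\mathcal O(h)$, and $\lambda''\ge c$ on a real interval around 0.

Put $\theta=0$ if $s\le\lambda'(0)$. Otherwise let $\theta>0$ solve $\lambda'(\theta)=s$. In both cases $\theta\le C(s+h)$. Tilt the law of $\xi$ by $e^{\theta\xi/h}$. Under the tilted law, $Z=(\xi-s)/\sqrt h$ has characteristic function
$$\exp\Big(-\tfrac12\lambda''(\theta)\zeta^2+\mathcal O\big(\sqrt h(|\zeta|+|\zeta|^3)\big)\Big),\qquad|\zeta|\le c/\sqrt h.$$
By Esseen's smoothing inequality [10, XVI.3], its distribution function is within $C\sqrt h$ of that of $\mathcal N(0,\lambda''(\theta))$. Now
$$\mathbb P(\xi>s)=\big(1+\mathcal O(e^{-c/h})\big)\,e^{(\lambda(\theta)-\theta s)/h}\;\mathbb E_\theta\big[e^{-\theta Z/\sqrt h}\mathbf 1_{\{Z>0\}}\big].$$
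The function of $Z$ in the expectation has total variation at most 2. Its Gaussian expectation is at least $c/(1+\theta/\sqrt h)$. So for both choices of $\xi$ the probability equals the same quantity, up to a relative error $C(\sqrt h+\theta)$. □

*Proof of Proposition 1.7.* (a) Let $Y_s=X^h_s-\mathbb EX^h_s$ and $M_s=\mathbb EY_s^{\otimes3}$. The Burkholder and Gronwall inequalities give $\|Y_s\|_4\le C\sqrt{hs}$. By Itô's formula, $\dot M_s$ is the symmetrization of
$$3\,\mathbb E\big[(b^h_s(X^h_s)-\mathbb Eb^h_s(X^h_s))\otimes Y_s\otimes Y_s\big]+3h\,\mathbb E\big[(\sigma^h_s\sigma^{h\,T}_s)(X^h_s)\otimes Y_s\big].$$
Expanding the coefficients around $\mathbb EX^h_s$ yields
$$|\dot M_s|\le C|M_s|+Ch^2\big(s^2\|\nabla^2b^h_s\|_\infty+s\|\nabla\sigma^h_s\|_\infty\big).$$
So, for $n=\lfloor t/h\rfloor$, $|M_{nh}|$ is at most $Ch^2$ times the integral in the statement.

On the other hand, Lemma 2.3 with $l=2$ gives
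$$K_n(\theta)=\theta\cdot x_0+nh\log\mathbb Ee^{u_0\theta\cdot H_{\gamma(0)}(x_0)}+\mathcal O(t^2).$$
For small $t$, the third central moment $h^2\nabla^3K_n(0)$ of $\chi_n$ therefore has norm at least $ch^2t$. By hypothesis it differs from $M_{nh}$ by $o(h^2)$.

(b) Since $\chi_n\in h\mathbb Z$, we have $\mathbb Eg_h(\chi_{T/h})=1$. Freeze the space argument of the coefficients at $X^h_{T-h}$ during $[T-h,T]$. This changes $X^h_T$ by $\mathcal O(h^2)$ in $L^2$. The resulting variable is conditionally Gaussian with variance at least $c^2h^2$. Hence $|\mathbb Eg_h(X^h_T)|\le e^{-2\pi^2c^2}+\mathcal O(h)$. □

## 6 Appendix

We record two standard tools in the form needed above.

**Lemma 6.1.** *Let $z_0,\dots,z_N$ lie in a Banach space, with $N>M$ and $|\Delta^jz_n|\le Ch^j$ for $0\le j\le M+1$. Then there is a smooth function $z$ on $[0,Nh]$ with $z(nh)=z_n$ and $|\partial_t^jz|\le C'$ for $j\le M$. Each $z(t)$ is a real linear combination of the $z_n$.*

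*Proof.* Let $P_n$ be the interpolation polynomial through the $M+1$ consecutive grid points starting at index $\min(n,N-M)$. By Newton's formula its derivatives are bounded within distance $h$ of $nh$.

The difference $P_{n+1}-P_n$ is either zero, or it vanishes at $M$ consecutive grid points and equals $\Delta^{M+1}z_n$ at the next one. So its $j$-th derivative is $\mathcal O(h^{M+1-j})$ on $[nh,(n+1)h]$. On this interval put
$$z(t)=P_n(t)+\vartheta_0(t/h-n)\,(P_{n+1}-P_n)(t),$$
where $\vartheta_0$ is smooth, equal to 0 near 0 and to 1 near 1. □

The second tool is the generator solution of Stein's equation [2], with a parameter. We keep the notation $\mu$, $D$, $S_t=\frac12|v|^2+w_t$ and $q_t$ of Section 3. We use only that $\mu\le1$, $|\nabla^2w|\le1/2$, $|\nabla w_t(0)|\le C\mu$, and that all $\nabla^iD^jw$ with $j\le m$ are bounded. For fixed $t$ let
$$dZ_s=-\nabla S_t(Z_s)\,ds+\sqrt{2\mu}\,dW_s,\qquad Z_0=v.$$

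**Lemma 6.2.** *Let $\varphi_t(v)$ be smooth, with $\nabla^iD^j\varphi$ bounded for $i\ge1$ and $j\le m$. Then*
$$\mathcal S\varphi=-\int_0^\infty\nabla_v\mathbb E\varphi_t(Z_s)\,ds$$
*satisfies $\mu\operatorname{div}(q\,\mathcal S\varphi)=(\varphi-\int\varphi q)\,q$. All $\nabla^iD^j\mathcal S\varphi$ with $i\ge0$ and $j\le m$ are bounded uniformly in $h$. Moreover $\mathbb E|Z_s|^2\le C(|v|^2+\mu)$, and*
$$|\mathcal S\varphi(v)|\le\int_0^\infty e^{-s/2}\,\mathbb E|\nabla\varphi(Z_s)|\,ds,$$
$$|\nabla\mathcal S\varphi(v)|\le\int_0^\infty e^{-s/2}\,\mathbb E\big[|\nabla^2\varphi(Z_s)|+2\|\nabla^3w\|_\infty|\nabla\varphi(Z_s)|\big]ds.$$

*Proof.* Since $\nabla^2S\ge I/2$, the linearized equation contracts at rate $1/2$. Hence
$$|\nabla_vZ_s|\le e^{-s/2},\qquad|\nabla_v^2Z_s|\le2\|\nabla^3w\|_\infty e^{-s/2}.$$
This gives the two displayed estimates. The moment bound follows from Itô's formula and $z\cdot\nabla S(z)\ge|z|^2/2-C\mu|z|$.

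Each derivative $\nabla_v^iD^jZ$ with $i+j\ge1$ solves the linearized equation with a source. The source is a sum of products of bounded derivatives of $w$ and lower order derivatives of $Z$.

If $i=0$, there is also the noise $D^j\sqrt{2\mu}\,dW$, whose coefficient is bounded. Induction shows that these derivatives are bounded in every $L^p$, uniformly in $s$.

If $i\ge1$, every product contains a derivative of $Z$ in $v$. Induction and Hölder's inequality give $\|\nabla_v^iD^jZ_s\|_p\le Ce^{-s/4}$. We may therefore differentiate under the integral defining $\mathcal S\varphi$, and the derivatives are bounded.

Finally let $P_s\varphi=\mathbb E\varphi(Z_s)$. Kolmogorov's equation reads $\mu\operatorname{div}(q\nabla P_s\varphi)=q\,\partial_sP_s\varphi$. The density $q$ is invariant and the flow contracts, so $P_s\varphi\to\int\varphi q$ as $s\to\infty$. Integrating over $s$ proves the identity. □

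## References

[1] S. Ankirchner and S. Perko. Approximating stochastic gradient descent with diffusions: error expansions and impact of learning rate schedules. hal-03262396v2, 2021.

[2] A. D. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields*, 84:297–322, 1990.

[3] G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.*, 74:1117–1143, 1994.

[4] A. Braverman, J. G. Dai, and X. Fang. High order steady-state diffusion approximations. arXiv:2012.02824.

[5] C.-E. Bréhier, M. Dambrine, and N. En-Nebbazi. Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538.

[6] G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.*, 23:1584–1628, 2013.

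[7] S. Cerrai, Q. Li, A. Nair, and J. Yoon. Stochastic modified equations for stochastic gradient descent in infinite-dimensional Hilbert spaces. arXiv:2604.10860.

[8] H. E. Daniels. Saddlepoint approximations in statistics. *Ann. Math. Statist.*, 25:631–650, 1954.

[9] A. Debussche and E. Faou. Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.*, 50:1735–1752, 2012.

[10] W. Feller. *An Introduction to Probability Theory and Its Applications, Vol. II*. Wiley, second edition, 1971.

[11] Y. Feng, L. Li, and J.-G. Liu. Semi-groups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. arXiv:1712.06509.

[12] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 71:501–516, 1986.

[13] P. Hänggi, H. Grabert, P. Talkner, and H. Thomas. Bistable systems: master equation versus Fokker–Planck modeling. *Phys. Rev. A*, 29:371–378, 1984.

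[14] W. Hu, C. J. Li, L. Li, and J.-G. Liu. On the diffusion approximation of nonconvex stochastic gradient descent. arXiv:1705.07562.

[15] Q. Li, C. Tai, and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. arXiv:1511.06251.

[16] Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. arXiv:1811.01558.

[17] X. Li, Z. Shen, L. Zhang, and N. He. A Hessian-aware stochastic differential equation for modelling SGD. arXiv:2405.18373.

[18] T. Nishida. A note on a theorem of Nirenberg. *J. Differential Geom.*, 12:629–633, 1977.

[19] S. Perko. *Modified Equations for Stochastic Optimization*. Dissertation, Friedrich-Schiller-Universität Jena. arXiv:2511.20322.

[20] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] T. Shardlow. Modified equations for stochastic differential equations. *BIT*, 46:111–125, 2006.

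[22] Improved diffusive approximation of Markov jump processes close to equilibrium. arXiv:2512.14088.
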